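# Tight Regret Bounds over All Adaptive Learning Rates for Follow-the-Perturbed-Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive learning rates give follow-the-perturbed-leader (FTPL) best-of-both-worlds guarantees for Pareto perturbations of every shape $\alpha>1$, but the bounds deteriorate as $\alpha$ moves away from $2$. We ask whether a better learning rate could prevent this, and we determine how well the best one performs. Consider a stochastic bandit with small gaps $\Delta_i$, mean losses at least $1/4$, and a long horizon $T$. For every $\alpha\ge2$, the least regret attainable with a non-increasing learning rate is, up to universal constants,

$$\min\{\alpha,\log T\}\,\Big(\sum_{i\ne i^*}\Delta_i^{-\frac1{\alpha-1}}\Big)^{1-\frac1\alpha}\Big(\sum_{i\ne i^*}\Delta_i^{1-\alpha}\Big)^{\frac1\alpha}\log T .$$

The lower bound holds even for rates that know the instance. Without the first factor, and with a constant depending on $\alpha$, it holds for non-monotone rates and every $\alpha>1$. A new surrogate probability attains it while preserving $\sqrt T$ adversarial regret. Consequently, $\alpha=2$ is the only shape for which a single learning rate achieves the sum of inverse gaps. The lower bound also covers Tsallis-entropy policies, and it shows that no learning rate removes the $\log^2T$ regret of Exp3.

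## 1 Introduction

In the multi-armed bandit (MAB) problem, an agent repeatedly chooses one of $K$ arms and sees only the loss of that arm. For i.i.d. losses the benchmark regret is of order $\sum_{i\neq i^*}\log T/\Delta_i$ (Lai and Robbins, 1985). For adversarial losses it is of order $\sqrt{KT}$ (Auer et al., 2002). A policy that does well in both regimes without being told which one it faces has a best-of-both-worlds (BOBW) guarantee (Bubeck and Slivkins, 2012).

Follow-the-regularized-leader (FTRL) with $1/2$-Tsallis entropy attains both benchmarks (Zimmert and Seldin, 2021). So does FTPL with perturbations of shape $2$ (Honda et al., 2023; Lee et al., 2024). Richer feedback models call for other shapes, and these are handled by learning rates that react to the data. Ito et al. (2024) introduced stability-penalty matching (SPM) for this purpose. Lee et al. (2026) transferred it to FTPL, replacing the unavailable selection probabilities by rank-based surrogates related to those of Kim et al. (2025).

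For general $\alpha$, the resulting bounds depend unfavorably on the shape and on the gaps. Lee et al. (2026) prove a leading term $\frac{\alpha^4}{(\alpha-1)^2}\frac{K}{\Delta_{\min}}\log T$. They attribute its suboptimality to the surrogates, as do Lee and Yoo (2026) for related losses in graph bandits. This raises a question: *how much of the loss is due to the surrogate, how much to SPM, and how much would remain under any learning rate?*

Existing results do not answer it. The competitive analysis of Ito et al. (2024) concerns a regret upper bound with its stability and penalty sequences held fixed. As they point out, it ignores the effect of the learning rate on those sequences. The negative results of Cesa-Bianchi et al. (2017) concern Boltzmann exploration on empirical means with preset schedules. The Lai–Robbins bound does not depend on $\alpha$.

**Contribution.** We prove matching bounds on the regret itself.

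- We give an instance-wise lower bound that holds for every learning rate (Theorem 2). It can exceed the sum of inverse gaps by a factor of order $K^{|1-2/\alpha|}$. To our knowledge, it is the first bound beyond Lai–Robbins that applies to all adaptive learning rates.
- We attain this bound with a shifted surrogate (Theorem 5 and Corollary 6). The rank-based surrogate turns out to have the right gap dependence already. The shift removes the excess factor of $\alpha$.
- For bandits with $K$ experts and $N$ arms, we show that the best joint choice of a shape $\alpha\ge2$ and a learning rate gives order $N\log(eK/N)\log T/\Delta_{\min}$ in the worst case (Theorems 7 and 8).

## 2 Preliminaries

This section fixes the model and recalls FTPL and SPM. The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide only universal constants.

### 2.1 Problem formulation

There are $N\ge2$ arms, $K\ge N$ experts and $T\ge2$ rounds. In round $t$ the environment chooses losses $\ell_t\in[0,1]^N$ and a distribution $\pi_{t,i}$ over arms for each expert $i$, possibly depending on the past. The agent draws $i_t\sim w_t$ and $a_t\sim\pi_{t,i_t}$. It then sees all advice and the loss $\ell_{t,a_t}$. Write

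$$P_{t,a}=\sum_iw_{t,i}\pi_{t,i,a},\qquad \mathrm{Reg}(T)=\max_i\,\mathbb E\sum_{t=1}^T\big(\ell_{t,a_t}-\langle\pi_{t,i},\ell_t\rangle\big).$$

The MAB is the case in which $K=N$ and expert $i$ always recommends arm $i$.

A gap vector $\Delta\in[0,1]^K$ has exactly one zero, at $i^*$. Its smallest and largest positive entries are $\Delta_{\min}$ and $\Delta_{\max}$. The $(\Delta,C,T)$ *self-bounding constraint* is

$$\mathrm{Reg}(T)\ge\mathbb E\sum_t\langle\Delta,w_t\rangle-C.$$

A *stochastic* instance has i.i.d. losses and fixed advice. It satisfies the constraint with equality and $C=0$.

### 2.2 Follow-the-Perturbed-Leader

For $\alpha\in(1,\infty]$, let $\xi=1/\alpha$ and $\alpha'=1/(1-\xi)$. The perturbations have tail

$$\bar F(x)=(1+\xi x)^{-\alpha}\quad(x\ge0),\qquad \bar F(x)=1\quad(x<0),$$

which is read as $e^{-x}$ for $x\ge0$ when $\alpha=\infty$. This is the Pareto law of Lee et al. (2026), rescaled so that the limit exists. Let $F=1-\bar F$. The density on $[0,\infty)$ is $f=\bar F^{1+\xi}$, and $\bar F$ is log-convex there. Hence

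$$\bar F(x+y)/\bar F(x)\text{ is non-decreasing in }x\text{ and at least }\bar F(y)\qquad(x,y\ge0).\tag{1}$$

The inverse of $\bar F$ is $Q(u)=\alpha(u^{-\xi}-1)$, or $\log(1/u)$ when $\alpha=\infty$. It satisfies

$$\tfrac12\min\{\alpha,\log\tfrac1u\}\le u^\xi Q(u)\le\min\{\alpha,\log\tfrac1u\},\qquad Q(u/2)-Q(u)\le u^{-\xi}.\tag{2}$$

With learning rate $1/\beta_t$ and fresh i.i.d. perturbations $r_{t,i}$, FTPL uses

$$i_t=\arg\min_i\{\hat L_{t,i}-\beta_tr_{t,i}\},\qquad \hat L_t=\sum_{s<t}\hat\ell_s,\qquad \hat\ell_{t,i}=M_t\,\pi_{t,i,a_t}\,\ell_{t,a_t}.\tag{3}$$

In geometric resampling (GR; Neu and Bartók, 2016), $M_t$ is the number of independent repetitions of the draw needed to obtain $a_t$ again. We write $\underline L_{t,i}=\hat L_{t,i}-\min_k\hat L_{t,k}$. The rank of $\hat L_{t,i}$ in increasing order is $\sigma_{t,i}$, with ties broken arbitrarily, and $j_t$ is the index of rank one.

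### 2.3 Stability-penalty matching

Standard analyses bound the regret by stability terms $z_t/\beta_t$ and penalty terms $(\beta_t-\beta_{t-1})h_t$. SPM chooses $\beta_t$ to equalize them. In the analyses of Ito et al. (2024) and Lee et al. (2026), Hölder's inequality then produces the quantity

$$\omega_\alpha(\Delta)=\Big(\sum_{i\ne i^*}\Delta_i^{1-\alpha'}\Big)^{1/\alpha'}\Big(\sum_{i\ne i^*}\Delta_i^{1-\alpha}\Big)^{1/\alpha}.\tag{4}$$

It is symmetric in $\alpha$ and $\alpha'$. It lies between $\omega_2=\sum_{i\ne i^*}1/\Delta_i$ and $\omega_\infty=(K-1)/\Delta_{\min}$. Throughout, we set

$$\bar\alpha=\min\{\alpha,\ 2\log(KT)\}.$$

## 3 The best adaptive learning rate in multi-armed bandits

We first specify the policies covered by the lower bound, then state the bound, and finally construct a learning rate that attains it.

### 3.1 Policies of a given shape

**Definition.** A *policy of shape $\alpha$* uses the estimates in (3). Before each draw it chooses $\beta_t>0$ and a positive distribution $w_t$, subject to two conditions.

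- **(P1)** If $w_{t,j}\ge3/4$, then $\underline L_{t,j}=0$, and for all $i\ne j$,
$$\tfrac14\bar F(\underline L_{t,i}/\beta_t)\le w_{t,i}\le\bar F(\underline L_{t,i}/\beta_t).$$
- **(P2)** $M_t\ge0$. Given everything that precedes the draw of $M_t$, the product $M_tP_{t,a_t}$ has mean in $[1-1/t,1]$ and second moment at most $2$.

The choice of $\beta_t$ may use the history, extra randomness, the horizon and *the true loss distributions*. The policy need not have any guarantee on other instances.

**Lemma 1.** *Under every learning rate, (P1) holds for FTPL of shape $\alpha$, for FTRL with $(1-\xi)$-Tsallis entropy, and, with $\alpha=\infty$, for exponential weights.*

Condition (P2) holds for exact importance weights and for GR. It also holds for conditional GR (Chen et al., 2025), including the truncated version of Lee et al. (2026), whose relative bias is at most $1/t$. By Exp3 we mean exponential weights on importance-weighted losses, without forced exploration.

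### 3.2 A lower bound for every learning rate

**Theorem 2.** *There is a universal $c_0>0$ with the following property. Consider a stochastic MAB whose mean losses are at least $1/4$, and suppose that*

$$T\ge\frac1{c_0}\Big(\frac K{\Delta_{\min}}\Big)^{20},\qquad \Delta_{\max}\log^2\frac{\bar\alpha K}{\Delta_{\min}}\le c_0.\tag{5}$$

*Then every policy of shape $\alpha\in(1,\infty]$ satisfies*

$$\mathrm{Reg}(T)\ge c_0\,\frac{\kappa}{\alpha'}\,\omega_\alpha(\Delta)\log T$$

*with $\kappa=1$. The bound holds with $\kappa=\bar\alpha$ in either of the following cases:*

*(a) $\beta_t$ is non-decreasing;*

*(b) every suboptimal arm has the same gap as some other arm.*

For finite $\alpha$, any gap vector satisfies the second condition in (5) for all $T$ once it is scaled down. Thus the ratios between gaps are unrestricted.

The proof is in Appendix B, and the intuition is as follows. Let $\rho$ be the regret per round at time $t$, and let $U$ and $W$ be the two factors in (4). Unbiasedness keeps the estimated gap of arm $i$ below roughly $t\Delta_i$, which forces $\rho^{1/\alpha}\gtrsim\alpha\beta_tW/t$.

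On the other hand, $w_{t,i}$ doubles when this estimate falls by about $\beta_tw_{t,i}^{-\xi}$. The estimate has drift $\Delta_i$ and variance about $1/w_{t,i}$. It can therefore stay in place only if $\Delta_i\beta_tw_{t,i}^{1-\xi}\gtrsim1$, which forces $\rho^{1/\alpha'}\gtrsim U/\beta_t$. The learning rate cancels in the product of the two inequalities.

Theorem 2 has two notable consequences.

**Only shape 2 achieves the sum of inverse gaps.** Let $K\ge3$ and $\Delta=(0,\delta/K,\delta,\dots,\delta)$. Then $\omega_2\le2K/\delta$, whereas $\omega_\alpha\ge(K(K-2))^{1-\xi}/\delta$ for $\alpha\ge2$. By symmetry,

$$\omega_\alpha/\omega_2\ge K^{|1-2/\alpha|}/6\qquad\text{for every }\alpha.$$

Jin et al. (2023) obtain the sum of inverse gaps for every Tsallis exponent with arm-dependent rates. Theorem 2 shows that a common rate cannot do so.

**Exp3 cannot be tuned to logarithmic regret.** With $K\ge3$ and equal gaps $\delta$, every learning rate gives $\mathrm{Reg}(T)\gtrsim K\log^2T/\delta$. For fixed $K$, condition (5) allows $\delta$ of order $(\log\log T)^{-2}$. Hence no guarantee of the form $\mathrm{poly}(K/\Delta_{\min})\log^pT$ with $p<2$ is possible. The order $K\log^2T/\delta$ is that of the upper bound of Ito et al. (2022) for a variant with forced exploration.

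Some hypothesis like (a) or (b) is needed for the factor $\bar\alpha$. With two arms, a non-monotone rate lets Exp3 reproduce the distribution of Tsallis-INF exactly.

### 3.3 A shifted surrogate that attains the bound

We retain the rank-based surrogate $q_t$ of Lee et al. (2026) for the stability term and introduce a second surrogate $v_t$ for the penalty term:

$$q_{t,i}=\min\Big\{\bar F\Big(\frac{\underline L_{t,i}}{\beta_{t-1}}\Big),\frac1{\sigma_{t,i}}\Big\},\qquad v_{t,i}=\bar F\Big(Q(2^{-k_t})+\frac{\underline L_{t,i}}{\beta_{t-1}}\Big).\tag{6}$$

Here $k_t\ge0$ is the smallest integer for which $\sum_{i\ne j_t}v_{t,i}\le1/8$. Since $k_t\le\lceil\log_2(8K)\rceil$, finding it takes $O(K\log K)$ time, the same as sorting.

Let $\varepsilon=0$ if $\bar\alpha=\alpha$, and $\varepsilon=(KT)^{-2}$ otherwise. Define

$$z_t=\mathbb 1[k_t\ge1]+\sum_{i:\,2\le\sigma_{t,i}\le N}q_{t,i}^{\xi},\qquad h_t=\bar\alpha\alpha'\sum_{i\ne j_t}(v_{t,i}+\varepsilon)^{1-\xi}.\tag{7}$$

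> **Algorithm 1.** Set $\beta_0=8$. In each round $t$:
>
> 1. Compute (6) and (7).
> 2. Set $\beta_t=\beta_{t-1}+\min\{\beta_{t-1}/\bar\alpha,\ z_t/(\beta_{t-1}h_t)\}$.
> 3. Play and update by (3), with $M_t$ from GR.

Evaluating the surrogates at the previous rate, and capping the growth of $\beta_t$, are devices of Lee et al. (2026). For finite $\alpha$, one may also use $\alpha$ in place of $\bar\alpha$, with $\varepsilon=0$, in the algorithm and its upper bounds. The algorithm then does not need $T$.

The next two lemmas use only that $8\le\beta_{t-1}\le\beta_t\le(1+1/\bar\alpha)\beta_{t-1}$.

**Lemma 3.** *For $i\ne j_t$ we have $v_{t,i}\le4w_{t,i}$. Moreover, for $\alpha<\infty$ and $\gamma\in(0,1)$,*

$$\sum_{i\ne j_t}q_{t,i}^\gamma\le\Big(\frac{16}{1-\gamma}+2^{\alpha\gamma}\Big)\sum_{i\ne j_t}v_{t,i}^\gamma .$$

A single $q_{t,i}$ can exceed $w_{t,i}$ by a factor of order $K$. The power sums, which are all that SPM needs, lose no factor of $K$.

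**Lemma 4.** *FTPL with GR satisfies*

$$\mathrm{Reg}(T)\lesssim\beta_0h_1+\mathbb E\sum_{t=1}^T\Big(\frac{z_t}{\beta_{t-1}}+(\beta_t-\beta_{t-1})h_t\Big).$$

**Theorem 5.** *In the MAB, Algorithm 1 with any $\alpha\in(1,\infty]$ always satisfies $\mathrm{Reg}(T)\lesssim\alpha'\sqrt{\bar\alpha KT}$. Under the self-bounding constraint it also satisfies*

$$\mathrm{Reg}(T)\lesssim A\log T+\sqrt{CA\log T},\qquad A=\bar\alpha\,\alpha'^2\,\omega_\alpha(\Delta).$$

Since $\alpha'\le2$ for $\alpha\ge2$, Theorems 2 and 5 give our main result.

**Corollary 6.** *Consider an instance as in Theorem 2 and $\alpha\in[2,\infty]$. The infimum of the regret of FTPL with GR over all non-increasing learning rates is*

$$\Theta\big(\min\{\alpha,\log T\}\,\omega_\alpha(\Delta)\log T\big),$$

*and Algorithm 1 attains this order without knowing the instance. For each finite $\alpha>1$, Algorithm 1 is optimal among all learning rates up to a factor depending only on $\alpha$.*

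**Remark.** Applying Lemma 3 with $\beta_{t-1}=\beta_t$ bounds the product $h_tz_t$ of Lee et al. (2026) by $O_\alpha(\omega_\alpha(\Delta))\langle\Delta,w_{t+1}\rangle$. Together with their Lemmas 2 and 3, this improves the leading term for their unchanged policy to $O_\alpha(\omega_\alpha(\Delta)\log T)$. In particular, that policy attains the sum of inverse gaps at $\alpha=2$, which their analysis did not recover.

## 4 Application to bandit problems with expert advice

Algorithm 1 applies to expert advice without change. Only the first $N$ ranks enter $z_t$, which leads to the coefficient

$$B=\bar\alpha\,\alpha'^2\,N\,(K/N)^{1/\alpha}.$$

**Theorem 7.** *For arbitrary advice, Algorithm 1 satisfies $\mathrm{Reg}(T)\lesssim\sqrt{BT}$. Under the self-bounding constraint, it satisfies the second bound of Theorem 5 with $A=B/\Delta_{\min}$. For $\alpha=2+\log(K/N)$ we have $B\lesssim N\log(eK/N)$.*

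Lee et al. (2026) obtain $N\log^2K$ in place of $B$, assuming that nonzero advice probabilities are bounded below. Dann et al. (2023) and Ito et al. (2024) obtain $N\log K$. Our adversarial bound has the minimax order (Kale, 2014; Chase et al., 2025).

**Theorem 8.** *Let $N\ge5$, let $K-N$ be even, and let $\alpha\in[2,\infty]$. Suppose (5) holds with $\Delta_{\min}=\Delta_{\max}=\delta$. There is a stochastic instance, with all positive gaps equal to $\delta$, on which every policy of shape $\alpha$ has*

$$\mathrm{Reg}(T)\gtrsim\frac{B\log T}{\delta}\ge\frac{N\log(eK/N)\log T}{\delta}.$$

This lower bound concerns the class of policies. When the advice is fixed and known, regularizing the induced distribution over arms can remove the dependence on the number of experts (Drazkowski et al., 2027).

## 5 Conclusion and future work

We showed that $\omega_\alpha(\Delta)$, which entered earlier analyses through Hölder's inequality, is the true gap dependence of the best learning rate. For $\alpha\ge2$, SPM with suitable surrogates matches the best non-increasing rate up to universal constants.

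Three questions remain. The bounds differ by a factor of order $\alpha'^3$ as $\alpha\to1$. We have not determined the answer for gaps that violate (5). Finally, the lower bound does not cover forced exploration, hybrid regularizers, or estimators with a baseline.

## Appendix A. Proof of Lemma 1

Drop the index $t$ and put $\lambda_i=\underline L_i/\beta$. All three policies give at least as much probability to an index with a smaller or equal estimate. Hence $w_j\ge3/4$ implies $\lambda_j=0$.

For FTPL, define the scores $s_i=r_i-\lambda_i$ and $\tau_i=\max_{k\ne i}s_k$. Then $w_i=\mathbb E\bar F(\lambda_i+\tau_i)$. For $i\ne j$ we have $\tau_i\ge r_j\ge0$, which gives the upper bound.

By (1), $w_i\ge\bar F(\lambda_i)\Pr[r'>\tau_i]$ for an independent perturbation $r'$. Whenever $j$ is selected, $\tau_i=r_j$. Therefore $\Pr[r'>\tau_i]\ge\frac12-(1-w_j)\ge\frac14$.

For FTRL with regularizer $-\beta\alpha\alpha'\sum_iw_i^{1-\xi}$, optimality gives $w_i^{-\xi}=w_j^{-\xi}+\xi\lambda_i$. Hence $w_j\bar F(\lambda_i)\le w_i\le\bar F(\lambda_i)$. For exponential weights, $w_i=w_je^{-\lambda_i}$. ∎

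## Appendix B. Proofs of Theorems 2 and 8

We prove Theorem 2 in a more general form. Each expert always recommends one fixed arm, and arm $a$ is recommended by $m_a\ge1$ experts. Arm $1$ is optimal and $m_1=1$.

Experts recommending the same arm share their estimate and their gap, so we index both by arms. Sums over $a$ exclude $a=1$. We replace $\omega_\alpha$ by

$$\omega=UW,\qquad U=\Big(\sum_a(m_a\Delta_a)^{1-\alpha'}\Big)^{1/\alpha'},\qquad W=\Big(\sum_am_a\Delta_a^{1-\alpha}\Big)^{1/\alpha},$$

with $W=1/\Delta_{\min}$ for $\alpha=\infty$. In case (b), each suboptimal arm must share both its gap and its multiplicity with another arm.

### B.1 Setup

Let $\Gamma=K/\Delta_{\min}$, so that $\omega\le\Gamma\le T^{1/20}$. Taking $c_0$ small makes $T$ larger, and $\Delta_{\max}$ smaller, than any prescribed constants. The claimed bound is then below $T^{1/8}$, so we may assume $\mathrm{Reg}(T)\le T^{1/8}$.

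Write $\rho_t=\sum_a\Delta_aP_{t,a}$, so that $\mathrm{Reg}(T)=\mathbb E\sum_t\rho_t$. Fix a power of two $n\in[\sqrt T,T]$ and set

$$I=\{n/2+1,\dots,n\},\qquad \rho=\frac{\epsilon_0\kappa\omega}{\alpha'n},$$

where $\epsilon_0\le1$ is a universal constant chosen below. Since $\Gamma\le n^{1/10}$ and $\bar\alpha\le3\log T$,

$$32\rho/\Delta_{\min}\le T^{-1/4}.\tag{8}$$

We will show that $\mathbb E\sum_{t\in I}\rho_t\ge n\rho/4$. Summing over the $\Theta(\log T)$ disjoint blocks then proves the theorem.

Let $x_{t,a}=\hat L_{t,a}-\hat L_{t,1}$, and let $\mathbb E_t$ condition on the past, $\beta_t$ and $w_t$. By (P2),

$$\big|\mathbb E_t[x_{t+1,a}-x_{t,a}]-\Delta_a\big|\le1/t.\tag{9}$$

Call round $t$ *good* if $P_{t,1}\ge3/4$. In a good round, (P1) gives

$$x_{t,a}\ge0,\qquad \tfrac14m_au_{t,a}\le P_{t,a}\le m_au_{t,a},\qquad\text{where }u_{t,a}=\bar F(x_{t,a}/\beta_t).\tag{10}$$

Finally, (2) gives

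$$u^\xi Q(u)\ge\bar\alpha/24\ \text{ if }u\le T^{-1/4},\qquad u^\xi Q(u)\le\bar\alpha\ \text{ if }u\ge(KT)^{-2}.\tag{11}$$

### B.2 Two lemmas on the estimated gaps

**Lemma 9.** *For $t\le n+1$ and $a\neq1$, we have $\mathbb E|x_{t,a}|\le2n\Delta_a$.*

*Proof.* A round that is not good has $\rho_t\ge\Delta_{\min}/4$. The expected number of such rounds is therefore at most $4T^{1/8}/\Delta_{\min}\le4\sqrt n$.

The process $x_{\cdot,a}$ starts at zero, is nonnegative in good rounds, and decreases only through $\hat\ell_{\cdot,1}$. So its negative part satisfies

$$x_{t,a}^-\le\max_{s\le n\text{ good}}\hat\ell_{s,1}+\sum_{s\le n\text{ not good}}\hat\ell_{s,1}.$$

Always $\mathbb E_s\hat\ell_{s,1}\le1$, and in good rounds $\mathbb E_s\hat\ell_{s,1}^2\le3$. Thus $\mathbb Ex_{t,a}^-\le\sqrt{3n}+4\sqrt n$.

By (9), $\mathbb Ex_{t,a}\le n\Delta_a+1+\log n$. The claim follows from $|x|=x+2x^-$ and $n\Delta_a\ge n^{9/10}$. ∎

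The next lemma says that a rarely played arm cannot keep its estimate near a given path. Its proof is a discrete version of the classical use of Tanaka's formula to bound local time.

**Lemma 10.** *Let $a,b$ be suboptimal arms and let $\theta\ge0$ be a constant, with $\theta=0$ if $a=b$. Let $Y_t\in[0,128n\Delta_a]$ be non-decreasing and determined before the draw in round $t$. For all constants $d,p>0$,*

$$\mathbb E\,\#\big\{t\in I:\ |x_{t,a}-\theta x_{t,b}-Y_t|\le d,\ P_{t,a}\le p\big\}\lesssim n(\Delta_a+\theta\Delta_b)(1+dp).$$

*Proof.* Put $Y_{n+1}=Y_n$ and $D_t=x_{t,a}-\theta x_{t,b}-Y_t$. Let $\zeta_t$ be the increment of $x_{\cdot,a}-\theta x_{\cdot,b}$ in round $t$.

Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''=\frac1{2d}\mathbb 1_{[-2d,2d]}$. Then $\Psi$ is convex, $|\Psi'|\le1$, and $0\le\Psi(x)\le|x|$. The remainder

$$R_t(y)=\Psi(D_t+y)-\Psi(D_t)-\Psi'(D_t)y$$

is convex and nonnegative. If $|D_t|\le d$ and $y\ge0$, then

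$$R_t(y)\ge\frac1{2d}\int_0^{\min\{y,d\}}(y-s)\,\mathrm ds\ge\frac{y\min\{y,d\}}{4d}.$$

On $\{a_t=a\}$ we have $\zeta_t=\hat\ell_{t,a}$. Its conditional mean on this event is at least $1/(8P_{t,a})$, because the mean loss is at least $1/4$ and $t\ge2$. Applying Jensen's inequality on this event, we obtain, whenever $|D_t|\le d$,

$$\mathbb E_tR_t(\zeta_t)\ge\frac1{32}\min\Big\{1,\frac1{8dP_{t,a}}\Big\}\ge\frac1{32(1+8dP_{t,a})}.$$

Also $\Psi(D_{t+1})\ge\Psi(D_t+\zeta_t)-(Y_{t+1}-Y_t)$. Summing over $I$ gives

$$\mathbb E\sum_{t\in I}R_t(\zeta_t)\le\mathbb E|D_{n+1}|+128n\Delta_a+\sum_{t\in I}\mathbb E|\mathbb E_t\zeta_t|\lesssim n(\Delta_a+\theta\Delta_b),$$

by Lemma 9 and (9). The last two displays prove the lemma. ∎

### B.3 Rounds with small regret

Put $H_a=128n\Delta_a$. Define two distributions on the suboptimal arms:

$$\nu_a=\frac{(m_a\Delta_a)^{1-\alpha'}}{U^{\alpha'}},\qquad \nu'_a=\frac{m_a\Delta_a^{1-\alpha}}{W^\alpha}.$$

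For $\alpha=\infty$, let $\nu'$ be a point mass at an arm with gap $\Delta_{\min}$.

Call $t\in I$ *typical* if the set $\{a:x_{t,a}>H_a\}$ has mass at most $1/8$ under both distributions. By Lemma 9, each arm belongs to this set with probability at most $1/64$. By Markov's inequality, $t$ is typical with probability at least $3/4$.

Call $t$ *cheap* if $\rho_t\le\rho$. It suffices to show that the expected number of cheap typical rounds is at most $n/8$. Indeed, in expectation at least $n/4$ rounds of $I$ are then not cheap.

**Bounding $\beta_t$.** Let $t$ be cheap and typical. By (8) it is good, and by (10) all $u_{t,a}\le T^{-1/4}$. Put $y=\bar\alpha\beta_t/(3072n)$. Since $x_{t,a}=\beta_tQ(u_{t,a})$, (11) shows that $y\le\Delta_au_{t,a}^\xi$ whenever $x_{t,a}\le H_a$. For finite $\alpha$ this gives

$$4\rho\ge\sum_am_a\Delta_au_{t,a}\ge\tfrac12(yW)^\alpha.$$

For $\alpha=\infty$ it gives $y\le1/W$. In both cases,

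$$\beta_t\le\bar\beta:=\frac{2^{15}\,n\rho^\xi}{\bar\alpha W}.$$

**Bounding most probabilities.** Let $\bar u_a=32\rho\nu_a/(m_a\Delta_a)$, and define

$$\mathcal S_a=\{t\in I:\ t\text{ is good},\ \beta_t\le\bar\beta,\ x_{t,a}\le H_a,\ u_{t,a}\le\bar u_a\}.$$

In a cheap round, the arms with $\Delta_aP_{t,a}>8\rho\nu_a$ have $\nu$-mass at most $1/8$. Every other arm has $u_{t,a}\le\bar u_a$. Hence, for a cheap typical $t$, the set $\{a:t\in\mathcal S_a\}$ has $\nu$-mass at least $3/4$.

In case (b), choose a permutation $a\mapsto b(a)$ without fixed points that preserves gaps and multiplicities. In the other cases, let $b(a)=a$. The permutation preserves $\nu$, so

$$\#\{\text{cheap typical rounds}\}\le2\sum_a\nu_a\,|\mathcal S_a\cap\mathcal S_{b(a)}|.$$

We will prove that

$$\mathbb E|\mathcal S_a\cap\mathcal S_{b(a)}|\lesssim n\big(\Delta_a\log^2(\bar\alpha\Gamma)+\epsilon_0\big).\tag{12}$$

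By (5), choosing $\epsilon_0$ and then $c_0$ small makes the left side at most $n/16$. This proves Theorem 2.

### B.4 Proof of (12)

Fix $a$ and let $u_k=2^{-k}\bar u_a$. A round $t\in\mathcal S_a$ has *level* $k$ if $u_{k+1}<u_{t,a}\le u_k$. In such a round, (10) and (2) give

$$P_{t,a}\le m_au_k,\qquad 0\le x_{t,a}-\beta_tQ(u_k)\le\bar\beta u_k^{-\xi}.\tag{13}$$

Let $J$ be the least $k\ge0$ with $m_au_kH_a\le1$. Since $m_a\bar u_aH_a\le4096\bar\alpha\Gamma$, we have $1+J\lesssim\log(\bar\alpha\Gamma)$.

Apply Lemma 10 with $\theta=0$, $Y=0$, $d=H_a$ and $p=1/H_a$. It shows that all levels $k\ge J$ together contain $\lesssim n\Delta_a$ rounds in expectation.

For $k<J$ we have $1/(KT)\le u_k\le T^{-1/4}$, so both parts of (11) apply. Using $\nu_a^{1-\xi}=(m_a\Delta_a)^{-\xi}/U$, we compute

$$g_k:=\Delta_a\bar\beta\,m_au_k^{1-\xi}\lesssim2^{-k/\alpha'}\frac{n\rho}{\bar\alpha UW}=2^{-k/\alpha'}\frac{\epsilon_0\kappa}{\alpha'\bar\alpha}.\tag{14}$$

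Note also that $\sum_k2^{-k/\alpha'}\le2\alpha'$. In the remaining applications of Lemma 10 we take $p=m_au_k$.

**Arbitrary rates, with $\kappa=1$.** By (11) and (13), $0\le x_{t,a}\le2\bar\alpha\bar\beta u_k^{-\xi}$ at level $k$. Lemma 10 with $\theta=0$ and $Y=0$ gives

$$\mathbb E\,\#\{\text{rounds of level }k\}\lesssim n(\Delta_a+\bar\alpha g_k).\tag{15}$$

Summing over $k<J$ and using (14) proves (12).

**Case (a), with $\kappa=\bar\alpha$.** The process $Y_t=\min\{\beta_tQ(u_k),H_a\}$ is non-decreasing. At level $k$ it equals $\beta_tQ(u_k)$, because $\beta_tQ(u_k)\le x_{t,a}\le H_a$.

By (13), we may apply Lemma 10 with this $Y$, $\theta=0$ and $d=\bar\beta u_k^{-\xi}$. The expected number of rounds of level $k$ is then $\lesssim n(\Delta_a+g_k)$. Summation proves (12).

**Case (b), with $\kappa=\bar\alpha$.** For $\alpha<2$, the theorem follows from the case $\kappa=1$ after halving $c_0$. Assume therefore that $\alpha'\le2$.

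The arms $a$ and $b=b(a)$ have the same thresholds $u_k$. By symmetry, it suffices to count the rounds in which their respective levels satisfy $k\ge k'$. Levels $k\ge J$ have already been counted.

For $\bar\alpha<k<J$, use (15), whose derivation did not depend on $\kappa$. These levels contribute $\lesssim n(J\Delta_a+\epsilon_0)$, since $\bar\alpha2^{-\bar\alpha/2}\lesssim1$.

For each remaining pair $k'\le k\le\bar\alpha$ with $k<J$, put $\theta=Q(u_k)/Q(u_{k'})$. By (11), $\theta\le24\cdot2^{\xi(k-k')}\le48$. Apply (13) to both arms. The terms containing $\beta_t$ cancel, leaving

$$|x_{t,a}-\theta x_{t,b}|\le48\bar\beta u_k^{-\xi}.$$

By Lemma 10 with $Y=0$, this pair contributes $\lesssim n(\Delta_a+g_k)$. There are at most $J^2$ pairs, and $\sum_k(k+1)g_k\lesssim\epsilon_0$. This proves (12). ∎

### B.5 Proof of Theorem 8

Give arm $1$ mean loss $1/2$ and every other arm mean loss $1/2+\delta$. Let two suboptimal arms have multiplicity $(K-N)/2+1$, and let all other arms have multiplicity one. Condition (b) holds because $N-3\ge2$. Moreover,

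$$\omega\ge\frac{(N-3)^{1-\xi}(K-1)^\xi}{\delta}\gtrsim\frac{N(K/N)^\xi}{\delta}.$$

Since $\alpha'\le2$, the general form of Theorem 2 gives the first inequality.

The second follows from $\bar\alpha(K/N)^\xi\ge\log(eK/N)$. This is immediate if $\bar\alpha=2\log(KT)$. Otherwise it follows from $\alpha e^{x/\alpha}\ge1+x$. ∎

## Appendix C. Proofs of Lemmas 3 and 4

Fix a round and drop its index. Put

$$\lambda=\underline L_t/\beta_t,\qquad \lambda'=\underline L_t/\beta_{t-1},\qquad c=Q(2^{-k_t}),\qquad \tilde v_i=\bar F(c+\lambda_i).$$

We use the scores $s_i$ and the maxima $\tau_i$ of Appendix A. Let $j=j_t$, and let $\iota$ be the index with the largest score.

We first claim that

$$v_i\le\tilde v_i\le ev_i+\varepsilon,\qquad \sum_{i\ne j}\tilde v_i\le\tfrac12,\qquad k_t\ge1\ \Rightarrow\ \sum_{i\ne j}v_i>\tfrac1{16}.\tag{16}$$

For the first claim, let $x=c+\lambda_i$, so that $x\le c+\lambda'_i\le(1+1/\bar\alpha)x$. If $\bar\alpha=\alpha$, then $\tilde v_i/v_i\le(1+\xi)^\alpha\le e$. Otherwise, log-convexity gives $v_i\ge\tilde v_i^{1+1/\bar\alpha}$, which is at least $\tilde v_i/e$ whenever $\tilde v_i\ge\varepsilon=e^{-\bar\alpha}$.

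The second claim follows from $e/8+K\varepsilon\le1/2$. The third follows from the minimality of $k_t$, because by (1) increasing $k$ by one reduces each $v_i$ by a factor of at most two.

### C.1 Proof of Lemma 3

An index $i\ne j$ is selected if $s_i>c+r_j$ and $s_k\le c$ for all $k\notin\{i,j\}$. These two events are independent. By (1), the first has probability at least $\tilde v_i\,\mathbb E\bar F(r_j)=\tilde v_i/2$. By (16), the second has probability at least $1/2$. Hence $w_i\ge v_i/4$.

If $k_t=0$, then $q_i\le v_i$ and the second claim is immediate. Otherwise put $m=2^{k_t}$. Then

$$v_i^{-\xi}=1+\xi c+\xi\lambda_i'\le m^\xi+\bar F(\lambda_i')^{-\xi},$$

so $q_i\le2^\alpha v_i$ whenever $\sigma_i\ge m$. The ranks below $m$ contribute at most $m^{1-\gamma}/(1-\gamma)$ to $\sum_{i\neq j} q_i^\gamma$. Since $v_i\le1/m$, (16) gives $\sum_{i\ne j}v_i^\gamma\ge m^{1-\gamma}/16$. ∎

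### C.2 Proof of Lemma 4

Define $\Phi_\beta(L)=\mathbb E_r\min_i\{L_i-\beta(r_i-\mathbb Er_i)\}$, and set

$$\mathrm{Pen}_t=\mathbb E_r[r_\iota-r_j],\qquad \mathrm{Stab}_t=\langle\hat\ell_t,w_t\rangle-\Phi_{\beta_t}(\hat L_{t+1})+\Phi_{\beta_t}(\hat L_t).$$

Evaluating the minimum at $\iota$ gives

$$\Phi_{\beta_{t-1}}(\hat L_t)\le\Phi_{\beta_t}(\hat L_t)+(\beta_t-\beta_{t-1})\mathrm{Pen}_t.$$

Also $\Phi_\beta(L)\le\min_iL_i$ and $\Phi_{\beta_0}(0)=-\beta_0\mathrm{Pen}_1$. Telescoping and unbiasedness yield

$$\mathrm{Reg}(T)\le\beta_0\mathrm{Pen}_1+\mathbb E\sum_t\big(\mathrm{Stab}_t+(\beta_t-\beta_{t-1})\mathrm{Pen}_t\big).$$

It remains to show that $\mathrm{Pen}_t\lesssim h_t$ and $\mathbb E_t\mathrm{Stab}_t\lesssim z_t/\beta_t$. Here $\mathbb E_t$ conditions on the past, the current losses and the current advice.

**Penalty analysis.** Let

$$\psi(u)=\mathbb E\big[r\,\mathbb 1[r>Q(u)]\big]=\alpha'u\,(Q(u)+1).$$

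This function is increasing. By (2), it is at most $2\bar\alpha\alpha'u^{1-\xi}$ for $u\ge\varepsilon$. By (16), $\sum_{i\ne j}\psi(\tilde v_i)\lesssim h_t$.

If $k_t=0$, then $c=0$, and selecting $i\neq j$ requires $r_i\ge\lambda_i$. Hence $\mathrm{Pen}_t\le\sum_{i\ne j}\psi(\tilde v_i)$.

If $k_t\ge1$, let $S=\max_{i\ne j}s_i$ be attained at $\iota'$. Then $\mathrm{Pen}_t\le\mathbb Er_{\iota'}$. Given $S=y$, the law of $\iota'$ is proportional to $(f/F)(y+\lambda_i)$.

The function $f/F=\sum_{k\ge0}\bar F^{1+\xi+k}$ is log-convex on $(0,\infty)$, being a sum of log-convex functions. So the conditional law of $\lambda_{\iota'}$ increases with $y$ in likelihood ratio order. Since $r_{\iota'}=S+\lambda_{\iota'}$, the mean $\mathbb E[r_{\iota'}\mid S=y]$ is non-decreasing in $y$. Therefore, by (16),

$$\mathbb Er_{\iota'}\le\mathbb E[r_{\iota'}\mid S>c]\le\frac{\sum_{i\ne j}\psi(\tilde v_i)}{1-e^{-1/16}}\lesssim h_t.$$

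**Stability analysis.** Put $y=\hat\ell_t/\beta_t\ge0$. Then

$$\frac{\mathrm{Stab}_t}{\beta_t}=\mathbb E_r\big[y_\iota-s_\iota+\max_k(s_k-y_k)\big]\le\sum_id_i,$$

where

$$d_i=\mathbb E_r\big[\mathbb 1[s_i\ge\tau_i]\,(\tau_i+y_i-s_i)^+\big].$$

Let $V_i=\bar F(\lambda_i+\tau_i)$, so that $w_i=\mathbb EV_i$. The density of $s_i$ above $\tau_i$ is at most $V_i^{1+\xi}$. Hence

$$d_i\le\tfrac12y_i^2\,\mathbb EV_i^{1+\xi}.\tag{17}$$

GR gives $\mathbb E_t\hat\ell_{t,i}^2\le2\vartheta_i/w_i$, where

$$\vartheta_i=\sum_{a:P_a>0}\frac{w_i\pi_{i,a}^2}{P_a}\qquad\text{satisfies}\qquad\vartheta_i\le1,\qquad\sum_i\vartheta_i\le N.\tag{18}$$

*Indices $i\ne j$.* We give a short proof of a ratio bound in the style of Lee et al. (2024):

$$\mathbb EV_i^{1+\xi}\le2w_i\min\{\bar F(\lambda_i),1/\sigma_i\}^\xi\le4w_iq_i^\xi.\tag{19}$$

The bound involving $\bar F(\lambda_i)$ holds because $V_i\le\bar F(\lambda_i)$. For the rank bound, let

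$$G(u)=\Pr[V_i>u]=\prod_{k\ne i}F\big(Q(u)-\lambda_i+\lambda_k\big).$$

Every factor is non-increasing in $u$. Since $F$ is log-concave, each of the $\sigma_i-1$ factors with $\sigma_k<\sigma_i$ remains so after division by $F(Q(u))=1-u$. The density proportional to $G$ is therefore stochastically dominated by $\mathrm{Beta}(1,\sigma_i)$. By Jensen's inequality,

$$\frac{\mathbb EV_i^{1+\xi}}{w_i}=(1+\xi)\frac{\int_0^1u^\xi G(u)\,\mathrm du}{\int_0^1G(u)\,\mathrm du}\le2\sigma_i^{-\xi}.$$

The last inequality in (19) uses $\lambda'\le2\lambda$.

Combining (17)–(19) gives

$$\sum_{i\ne j}\mathbb E_td_i\le4\beta_t^{-2}\sum_{i\ne j}\vartheta_iq_i^\xi\le8z_t/\beta_t^2.$$

For the final step, (18) bounds the weighted sum by the sum of at most $N$ of the largest values $q_i^\xi$ with $i\ne j$. The largest $N-1$ of these values appear in $z_t$.

*The index $j$.* If $k_t\ge1$, then (17), (18) and $V_j\le1$ give $\mathbb E_td_j\le\beta_t^{-2}\le z_t/\beta_t^2$.

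Suppose $k_t=0$. Then $\sum_{k\ne j}\bar F(\lambda_k)\le1/2$, and hence $w_j\ge1/2$. We have

$$d_j\le\sum_{k\ne j}\mathbb E_r\big[\mathbb 1[s_k\le s_j]\,(s_k+y_j-s_j)^+\big].$$

Since $s_j\ge0$ and $f\le\bar F$, the density of $s_k$ on $[s_j-y_j,s_j]$ is at most $e^{2y_j}\bar F(\lambda_k)^{1+\xi}$. Thus

$$d_j\le\tfrac14y_j^2e^{2y_j}\max_{k\ne j}\bar F(\lambda_k)^\xi\le y_j^2e^{2y_j}z_t.$$

Let $X=M_tP_{t,a_t}$, which satisfies $\Pr[X>x]\le e^{1-x}$. Since $w_j\ge1/2$, we have $\hat\ell_{t,j}\le2X$. Since $\beta_t\ge8$,

$$\mathbb E_td_j\le4z_t\beta_t^{-2}\,\mathbb E_t[X^2e^{X/2}]\lesssim z_t/\beta_t^2.\qquad∎$$

## Appendix D. Proofs of Theorems 5 and 7

We follow the SPM argument of Ito et al. (2024). By (7) and Hölder's inequality,

$$z_t\le\sum_{k=1}^Nk^{-\xi}\le z_{\max}:=\alpha'N^{1-\xi},\qquad h_t\le h_{\max}:=\bar\alpha\alpha'K^\xi.$$

Note that $B=h_{\max}z_{\max}$.

Let $\mathcal T$ be the set of rounds in which $(\beta_t-\beta_{t-1})h_t=z_t/\beta_{t-1}$. In every other round the left side is smaller, and $\beta$ grows by the factor $1+1/\bar\alpha$. Those rounds contribute at most $(1+\bar\alpha)z_{\max}/8\le B$ to $\sum_tz_t/\beta_{t-1}$. Lemma 4 therefore gives

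$$\mathrm{Reg}(T)\lesssim B+\mathbb EZ,\qquad Z=\sum_{t\in\mathcal T}\frac{z_t}{\beta_{t-1}}=\sum_{t\in\mathcal T}(\beta_t-\beta_{t-1})h_t.\tag{20}$$

### D.1 Adversarial regime

Split $\mathcal T$ according to whether $\beta_{t-1}\le b$. This gives $Z\le2bh_{\max}+Tz_{\max}/b$ for every $b>0$. Hence $\mathrm{Reg}(T)\lesssim B+\sqrt{BT}$. Since also $\mathrm{Reg}(T)\le T$, we obtain $\mathrm{Reg}(T)\lesssim\sqrt{BT}$. In the MAB, $B=\bar\alpha\alpha'^2K$.

### D.2 Adversarial regime with self-bounding constraint

Rounds with $\beta_{t-1}>T$ contribute at most $z_{\max}$ to $Z$. Over the other rounds, $\sum_t(\beta_t-\beta_{t-1})/\beta_{t-1}\le2\log T$. For $t\in\mathcal T$,

$$\frac{z_t}{\beta_{t-1}}=\sqrt{h_tz_t}\,\sqrt{\frac{\beta_t-\beta_{t-1}}{\beta_{t-1}}}.$$

The Cauchy–Schwarz inequality then gives

$$Z\le z_{\max}+\Big(2\log T\sum_th_tz_t\Big)^{1/2}.\tag{21}$$

We claim that

$$h_tz_t\lesssim A\langle\Delta,w_t\rangle+B/T.\tag{22}$$

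If $\varepsilon>0$, then $\xi\le1/2$ and $K\varepsilon^{1-\xi}\le1/T$. So $\varepsilon$ adds at most $B/T$ to $h_tz_t$, and we drop it from $h_t$ below. Also, $j_t$ maximizes $w_{t,i}$, so sums of powers of $w_{t,i}$ over $i\ne j_t$ are at most the corresponding sums over $i\ne i^*$.

**Multi-armed bandits.** Lemma 3 and (16) give

$$z_t\lesssim\alpha'\sum_{i\ne i^*}w_{t,i}^\xi,\qquad h_t\lesssim\bar\alpha\alpha'\sum_{i\ne i^*}w_{t,i}^{1-\xi}.$$

The first bound is trivial for $\alpha=\infty$. Let $U$ and $W$ be the two factors in (4). By Hölder's inequality, the two sums are at most $U\langle\Delta,w_t\rangle^\xi$ and $W\langle\Delta,w_t\rangle^{1-\xi}$, respectively. This proves (22) with $A=\bar\alpha\alpha'^2\omega_\alpha(\Delta)$.

**Expert advice.** Let $V=\sum_{i\ne j_t}v_{t,i}$. By Lemma 3, $V\le4\langle\Delta,w_t\rangle/\Delta_{\min}$. By Hölder's inequality, $h_t\le h_{\max}V^{1-\xi}$.

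Moreover, $z_t\le16z_{\max}V^\xi$. For $k_t=0$ this follows from $q_{t,i}\le v_{t,i}$ and Hölder's inequality. For $k_t\ge1$ it follows from $V>1/16$. This proves (22) with $A=B/\Delta_{\min}$.

**Conclusion.** In both settings $B\le2A$. Combining (20)–(22) with Jensen's inequality and the self-bounding constraint gives

$$\mathrm{Reg}(T)\lesssim A\log T+\sqrt{A\,(\mathrm{Reg}(T)+C)\log T}.$$

Solving this inequality yields $\mathrm{Reg}(T)\lesssim A\log T+\sqrt{CA\log T}$. ∎
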